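# The Efficiency Bound for Doubly Robust Estimation in Cluster Randomized Trials

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much precision a doubly robust estimator can gain by modelling within-cluster correlation. Suppose that a correct propensity score must protect against outcome-model errors in a given linear space, and that the covariate distribution is unknown. We show that the optimal variance is the information bound computed at the *empirical* covariate distribution. It can exceed the semiparametric bound by an arbitrarily large factor. The result is exact at every sample size for unbiased estimators. Our main theorem establishes its local minimax form for all estimators, uniformly over the dimension of the space, the cluster sizes and the correlation structure. A closed-form doubly robust estimator attains the bound under a moment condition on its weights. When the number of Gaussian covariates is proportional to the number of individuals, the bound is explicit. It rises continuously from the generalized least squares variance to the working-independence variance, and part of the gain survives even when neither arm identifies its own regression.

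## 1 Introduction

Outcomes in a cluster randomized trial (CRT) are correlated within clusters. Generalized estimating equations (GEE; Liang and Zeger, 1986) and quadratic inference functions (QIF; Qu et al., 2000) model this correlation to gain precision. Doubly robust (DR) estimators (Robins et al., 1994) use the propensity score to protect against errors in the outcome model.

Yu (2026) combined the two ideas in the DR-QIF estimator and compared it with DR-GEE, the average of augmented inverse probability weighted pseudo-outcomes. The two coincide in cross-sectional trials with equal cluster sizes, and the largest gain in that paper's longitudinal simulations was 3.5%. This leaves open how much *any* DR estimator could gain.

Semiparametric theory suggests an answer. With an unrestricted outcome regression, the cluster-level DR estimator is efficient (Wang et al., 2024). With a restricted regression the bound is generally smaller and involves the inverse covariance matrix (Chamberlain, 1987; Wang et al., 2005). In large models, however, such bounds need not be attainable (Ritov and Bickel, 1990; Robins and Ritov, 1997).

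Three lines of work are closest to ours. Young and Shah (2024) show that efficient influence functions can involve nuisance functions that are not uniformly estimable, and they optimize over the influence functions that avoid these. Balakrishnan et al. (2023) and Jin and Syrgkanis (2024) prove lower bounds for all estimators, at the level of rates. Godambe and Joshi (1965) give an exact bound for design-unbiased estimators, which corresponds to protection against every outcome-model error.

In this paper, we find the exact constant for an arbitrary linear space of errors. Section 3 constructs the estimator. Section 4 contains the main result, Theorem 3, which assumes neither unbiasedness nor regularity. Section 5 evaluates the bound in three designs.

## 2 Data Structure, Causal Estimand, and Notation

### 2.1 Data Structure and Estimand

We observe $N$ independent clusters $(X_i,A_i,Y_i)$. The variable $X_i\sim G$ holds all baseline information, including cluster size and observation times. The treatment is $A_i\in\{0,1\}$, and $Y_i$ is the vector of outcomes. Write $X=(X_1,\dots,X_N)$ and
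$$\pi_a(x)=P(A_i=a\mid X_i=x),\qquad Q_a(x)=E(Y_i\mid A_i=a,X_i=x).$$
Put $\pi=\pi_1$, and let $\Sigma_a(x)\succ0$ be the conditional covariance of $Y_i$. For a known weight vector $c(x)$, define
$$\tau(x)=c(x)^T\{Q_1(x)-Q_0(x)\},\qquad \theta_0=E\,\tau(X_i),\qquad \theta_N=N^{-1}\sum_i\tau(X_i).$$
Under consistency, conditional exchangeability and no interference between clusters, these are average treatment effects in the population and given the enrolled covariates. With cluster size $n$, the choice $c=\mathbf 1/n$ averages over clusters and $c=\mathbf 1/En$ over participants.

**Assumption 1 (Overlap and bounded variance).** For all $x$, $\epsilon\le\pi(x)\le1-\epsilon$ and $\sum_a c^T\Sigma_ac/\pi_a\le L^2$.

This assumption holds throughout. Everything except $\epsilon>0$ and $L$ may depend on $N$, and cluster sizes need not be bounded.

### 2.2 The Protected Class

Let $\mathcal F$ be a linear space of pairs $f=(f_0,f_1)$ of vector-valued functions. It lists the errors $Q-\hat Q$ of the working outcome model against which protection is required. Equivalently, $Q\in\hat Q+\mathcal F$ is the maintained model. Define
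$$\langle f,g\rangle_x=\sum_a\pi_a(x)f_a(x)^T\Sigma_a(x)^{-1}g_a(x),\qquad \mu_a=(2a-1)\Sigma_ac/\pi_a .$$
With $|f|_x^2=\langle f,f\rangle_x$, we have $\langle\mu,f\rangle_x=c^T(f_1-f_0)$ and $|\mu|_x\le L$.

For a distribution $H$, put $\langle f,g\rangle_H=\int\langle f,g\rangle_x\,dH$, with norm $\|f\|_H$, and put $\|f\|_{4,H}^4=\int|f|_x^4\,dH$. When a list such as $X$ replaces $H$, we mean its empirical distribution.

We take $\mathcal F$ to have finite but arbitrary dimension, with $0<\|f\|_{4,G}<\infty$ for $f\ne0$. Lower bounds for larger classes follow by passing to subspaces.

### 2.3 The Classical Bound Revisited

Define
$$V(H)=\sup_{f\in\mathcal F}\{2\langle\mu,f\rangle_H-\|f\|_H^2\}=\|\mu\|_H^2-\inf_{f\in\mathcal F}\|\mu-f\|_H^2=\sup_{f\in\mathcal F}\frac{\langle\mu,f\rangle_H^2}{\|f\|_H^2},\tag{1}$$
with $0/0=0$. The semiparametric bound for $\theta_0$ is $\operatorname{Var}\tau+V(G)$. With correct nuisance functions, DR-GEE has asymptotic variance $\operatorname{Var}\tau+V_{\rm GEE}$, where $V_{\rm GEE}=\|\mu\|_G^2$.

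The quantity that governs DR estimation is
$$V_N=E\,V(X).$$
By (1) and Jensen's inequality, $V(G)\le V_N\le V_{\rm GEE}$. The available gain $V_{\rm GEE}-V_N$ is the expected *training error* of the least squares fit of $\mu$ by $\mathcal F$.

## 3 The Estimator

Let $\hat\pi,\hat Q,\hat\Sigma$ be working functions obtained independently of the sample, and treat them as fixed. Parametrize $\mathcal F$ by $f_a(x)=B_a(x)\gamma$. Using a subscript $i$ for evaluation at $X_i$, set
$$\hat\gamma=\Big(\sum_{i,a}\hat\pi_{ai}B_{ai}^T\hat\Sigma_{ai}^{-1}B_{ai}\Big)^{+}\sum_i(B_{1i}-B_{0i})^Tc_i,\qquad \hat f_a=B_a\hat\gamma,\qquad w_{ai}=\hat\Sigma_{ai}^{-1}\hat f_{ai},$$
where $+$ denotes the pseudoinverse. The estimator is
$$\hat\theta=\frac1N\sum_i\Big\{c_i^T(\hat Q_{1i}-\hat Q_{0i})+w_{A_ii}^T(Y_i-\hat Q_{A_ii})\Big\}.\tag{2}$$
Here $\hat f$ is the least squares fit in (1), computed at $H=X$ with $(\hat\pi,\hat\Sigma)$. If $\mathcal F$ can interpolate arbitrary values on the sample, (2) is DR-GEE.

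**Remark 1 (Interpretation).** Estimator (2) is one GEE scoring step whose information matrix is averaged over the treatment assignment. Its weights balance $\mathcal F$ on average over assignments, as in the design-based Riesz approach of Harshaw et al. (2022). The weights of Hirshberg and Wager (2021), and of Ben-Michael et al. (2023) for clusters, target balance under the realized assignment.

**Theorem 1 (Double robustness and asymptotic normality).** Suppose $\Delta=Q-\hat Q\in\mathcal F$, $\epsilon\le\hat\pi\le1-\epsilon$, and $C_0^{-1}\Sigma_a\preceq\hat\Sigma_a\preceq C_0\Sigma_a$ for a constant $C_0$.

(i) $|E(\hat\theta-\theta_N\mid X)|\le C\|\hat\pi-\pi\|_{4,X}\|\Delta\|_{4,X}$, with $C=C(\epsilon,L,C_0)$. In particular, $\hat\theta$ is exactly unbiased if $\hat\pi=\pi$ or $\hat Q=Q$.

(ii) Suppose also that:

- the errors $e_i=Y_i-Q_{A_ii}$ satisfy $E\{(u^Te_i)^4\mid A_i,X_i\}\le C_0(u^T\Sigma_{A_ii}u)^2$ for all $u$;
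- $\|\hat f\|_{4,X}$ and $1/V(X)$ are $O_p(1)$;
- $\|\Delta\|_{4,G}\to0$ and $\sqrt N\|\hat\pi-\pi\|_{4,G}\|\Delta\|_{4,G}\to0$.

Then $\sqrt N(\hat\theta-\theta_N)/\hat\sigma\to\mathcal N(0,1)$ in distribution, where $\hat\sigma^2=N^{-1}\sum_i\{w_{A_ii}^T(Y_i-\hat Q_{A_ii})\}^2$.

(iii) If moreover $\hat\pi-\pi\to0$ and $\|\Sigma_a^{-1/2}\hat\Sigma_a\Sigma_a^{-1/2}-I\|\to0$ uniformly in $x$, then $\hat\sigma^2-V(X)\to0$ in probability.

Proofs of the theorems are in Appendix A.

## 4 Efficiency Theory

In this section $\pi$ and $\Sigma_a$ are known, outcomes are conditionally Gaussian, and $Q\in Q^0+\mathcal F$ for a known $Q^0$. The lower bounds therefore apply to every larger model, including observational studies.

### 4.1 An Exact Finite-Sample Bound

**Theorem 2 (Best unbiased estimator).** Let $\tau$ be square integrable under $(G,Q^0)$. Suppose $T$ is unbiased for $\theta_0$ under every $Q\in Q^0+\mathcal F$ and every covariate law with a bounded density relative to $G$. Then, at $(G,Q^0)$ and for every $N$,
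$$N\operatorname{Var}(T)\ge\operatorname{Var}\tau+V_N .$$
Estimator (2) with working functions $(\pi,Q^0,\Sigma)$ attains equality.

### 4.2 The Local Minimax Bound

Exact unbiasedness is a severe requirement in a large model. A small bias might conceivably recover all of $V_N-V(G)$. We now show that it cannot.

We express ignorance of the covariate distribution through a finite population. Let $W=(W_1,\dots,W_M)$ be independent draws from $G$, and let the trial enrol a simple random sample $X$ of $N$ of these clusters. The analyst knows $G$ but does not see the unsampled covariates. The worst-case regression may depend on the population, as in any guarantee that is uniform over covariate laws. It may not depend on which clusters are enrolled.

Let $\mathcal B$ be a nonempty closed, convex, symmetric subset of $\{f\in\mathcal F:\|f\|_{4,G}\le1\}$. The default is this whole ball. Smaller sets express smoothness or $\ell_1$ constraints. Write $E_f$ for expectation when $Q=Q^0+f/\sqrt N$, and define
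$$\mathcal R_N(R)=\inf_T\,E\Big[\sup_{f\in R\mathcal B,\ \|f\|_{4,W}\le R}N\,E_f\{(T-\theta_N)^2\mid W\}\Big],$$
$$V_N(R)=E\max_{f\in R\mathcal B}\{2\langle\mu,f\rangle_X-\|f\|_X^2\}.$$
The infimum is over all estimators.

**Theorem 3 (Exact local minimax risk).** Fix $\delta\in(0,1]$, $r>0$ and $\eta>0$. There are $R$ and $N_0$, depending only on $(\delta,r,\eta,\epsilon,L)$, such that for $N\ge N_0$ and $N\le M\le N/\delta$,
$$\mathcal R_N(R)\ge V_N(r)-\eta,\qquad \mathcal R_N(r)\le V_N(R)+\eta.\tag{3}$$
Consequently, for every sequence of models,
$$\lim_{R\to\infty}\liminf_{N\to\infty}\mathcal R_N(R)=\lim_{R\to\infty}\liminf_{N\to\infty}V_N(R),$$
and likewise with $\limsup$.

If $M\ge2N$ and clusters are instead drawn independently from the empirical law of $W$, the first inequality holds with $(1-N/M)V_N(r)$ in place of $V_N(r)$.

The limiting risk does not depend on the sampling fraction, however small $\delta$ is. Classical theory applied to the population gives only $V_M$, which can be far below $V_N$.

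*Proof sketch.* The least favourable direction is a fit $\tilde f(X)$ of $\mu$ on the sample. It is not a legitimate parameter, because it depends on the sample. We construct a function $\varphi_W$ of the population alone with $E(\varphi_W\mid X)\approx\tilde f(X)$. Leave-one-out stability shows that $\tilde f$ is nearly of bounded Hoeffding degree, so resampling can be inverted at bounded cost. The remainder $\varphi_W-E(\varphi_W\mid X)$ may have large norm, but convexity forces its variance to be small in every single direction. It is therefore undetectable, and the problem reduces to a one-dimensional Gaussian shift. Appendix A.3 gives the full proof.

For the default $\mathcal B$, the truncation can be removed whenever the least squares fit has bounded moments.

**Corollary 4.** Let $\mathcal B$ be the whole ball and $N\le M\le N/\delta$. Suppose some minimizer $\hat f$ of $\|\mu-f\|_X$ over $\mathcal F$ satisfies
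$$\|\hat f\|_{4,G}+\|\hat f\|_{4,X}=O_p(1).\tag{4}$$
Then $\mathcal R_N(R_N)-V_N\to0$ whenever $R_N\to\infty$ and $R_N=o(\sqrt N)$.

Thus $V_N$ is the minimax constant at every outcome-model error rate strictly between $N^{-1/2}$ and $1$.

## 5 The Bound in Three Designs

### 5.1 Many Individual-Level Covariates

Let $Z_i$ be cluster information, with a fixed law, that determines the size $n_i$ and the quantities $c_i,\pi_i,\Sigma_{ai}$. It also determines an $n_i\times k$ design matrix $D_i$, with $k$ fixed and $E D^TD\succ0$. Assume that $n_i$ and $D_i$ are bounded, and that the eigenvalues of $\Sigma_{ai}$ are bounded away from $0$ and $\infty$.

Each individual has $p$ further covariates, forming a row of the matrix $\Xi_i$. These rows are independent $\mathcal N(0,\Psi)$ vectors, independent of $Z_i$, with $\Psi\succ0$. Let
$$\mathcal F=\{f_a=D\alpha_a+\Xi\gamma_a\},\qquad \Omega_a=\Sigma_a/\pi_a,\qquad p/(N\,En)\to\kappa .$$

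**Theorem 5 (Proportional regime).** If $0<\kappa<1$, let $\lambda_a>0$ solve
$$E\operatorname{tr}\{\lambda_a(\Omega_a+\lambda_aI)^{-1}\}=\kappa\,En .$$
Then
$$V_N\to\sum_{a=0}^1\ \min_{u(Z):\ E\,D^T(u-c)=0}E\{u^T\Omega_au+\lambda_a|u-c|^2\}.\tag{5}$$
If $\kappa>1$, then $V_N\to V_{\rm GEE}$. Condition (4) holds in both cases.

For every $p$, the classical bound $V(G)$ equals (5) with $\lambda_a=0$. Double robustness adds a penalty that pulls the weights toward working independence. The effect resembles the extra Gaussian noise in high-dimensional M-estimation (El Karoui et al., 2013).

For example, take $\pi=1/2$, $D=\mathbf 1$, $c=\mathbf 1/En$, unit variances and exchangeable correlation $\rho$. Then (5) equals
$$4\Big\{E\frac{n}{1+\lambda/2+(n-1)\rho}\Big\}^{-1}-\frac{2\lambda}{En}.$$
With $\rho=0.2$ and equally likely sizes 5 and 45, the formula gives:

| $\kappa$ | $0$ (classical) | $0.5$ | $0.9$ | $>1$ (DR-GEE) |
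|---|---|---|---|---|
| Optimal variance | 1.09 | 1.17 | 1.35 | 1.44 |

At $\kappa=0.9$ each arm has fewer individuals than covariates, yet about a quarter of the classical gain remains.

### 5.2 Cross-Sectional Trials with a Nonparametric Regression

Suppose each individual's mean is an arbitrary function of treatment and of that individual's own covariate, as in the working outcome models of Yu (2026). Let the covariates be bounded, with a joint density given cluster size. Let sizes and eigenvalues be bounded as in Section 5.1.

Take for $\mathcal F$ the step functions on a grid so fine that, with probability tending to one, no two sampled individuals share a cell. On that event $\mu$ has a bounded interpolant, namely the one that vanishes on unoccupied cells. Hence (4) holds and $V_N-V_{\rm GEE}\to0$. By Corollary 4, DR-GEE is locally asymptotically minimax, whatever the correlation structure.

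The semiparametric bound can be arbitrarily smaller. Take $\pi=1/2$, clusters of size two, $c=\mathbf 1/2$ and independent uniform covariates on $[-1,1]$. Let $s$ be their vector of signs and put $\Sigma_a=\sigma^2I+ss^T$. Then $V_{\rm GEE}=2(1+\sigma^2)$. The weights $w_a=2(2a-1)1\{s_1\ne s_2\}\mathbf 1$ satisfy $E\sum_a\pi_aw_a^Tf_a=\langle\mu,f\rangle_G$ for every own-covariate $f$. By (1) and Cauchy–Schwarz,
$$V(G)\le E\sum_a\pi_aw_a^T\Sigma_aw_a=4\sigma^2 .$$
The ratio of the minimax risk to $V(G)$ is therefore unbounded as $\sigma\to0$.

### 5.3 Longitudinal Trials with a Common Effect

Let $Y_i$ consist of $m$ period means, with $c=\mathbf 1/m$, $\pi=1/2$ and constant covariance $\Sigma$. Protect against all errors for which $f_1(x)-f_0(x)$ is a multiple of $\mathbf 1$.

At every $x$, the projection of $\mu$ is the same constant $\hat f_a=2(2a-1)\mathbf 1/(\mathbf 1^T\Sigma^{-1}\mathbf 1)$. Hence
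$$V_N=V(G)=\frac{4}{\mathbf 1^T\Sigma^{-1}\mathbf 1},\qquad V_{\rm GEE}=\frac{4\,\mathbf 1^T\Sigma\mathbf 1}{m^2}.$$
The whole classical gain survives here because the restriction holds within each cluster separately.

## 6 Discussion

The gain available to a doubly robust estimator is the training error of one least squares problem. Given a working covariance, it can be computed from baseline data before any outcome is seen. This accounts for both findings of Yu (2026). In the nonparametric cross-sectional model no estimator has smaller local minimax risk than DR-GEE. In longitudinal trials, assuming a common effect makes a gain possible.

The results have several limits. The minimax theorem is local, so it does not cover outcome-model errors that stay of order one. It concerns $\theta_N$, whereas Theorem 2 treats $\theta_0$. It also assumes that unsampled covariates are unavailable, and a census could lower the bound.

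Theorem 1 uses independent working functions. These can come from earlier data or from a small held-out set of clusters. Balancing separately within cross-fitting folds would attain only the bound at the fold size.

## Appendix A: Proofs of Main Results

We use three standard facts.

1. *Efron–Stein inequality.* If $Z$ is a function of independent variables and $Z_i$ does not depend on the $i$th, then $\operatorname{Var}Z\le\sum_iE(Z-Z_i)^2$ (Efron and Stein, 1981).
2. *Van Trees inequality.* Let $t$ have the cosine-squared prior on $[-t_0,t_0]$ and observe $\mathcal N(tv,I)$. The Bayes risk for $t\beta$ is at least $\beta^2/(|v|^2+10/t_0^2)$ (Gill and Levit, 1995).
3. *Gaussian singular values.* For $m\ge p$, the singular values of an $m\times p$ standard Gaussian matrix lie within $\sqrt p+s$ of $\sqrt m$ with probability at least $1-2e^{-s^2/2}$ (Davidson and Szarek, 2001).

### A.1 Proof of Theorem 1 (Double Robustness)

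The normal equations for $\hat f$ state that
$$\sum_{i,a}\hat\pi_{ai}w_{ai}^Tf_{ai}=\sum_ic_i^T(f_{1i}-f_{0i})\qquad(f\in\mathcal F).$$
Apply them to $\Delta$, and put $z_i=w_{1i}^T\Delta_{1i}-w_{0i}^T\Delta_{0i}$. This gives
$$\hat\theta-\theta_N=\frac1N\sum_iw_{A_ii}^Te_i+\frac1N\sum_i(A_i-\pi_i)z_i+\frac1N\sum_i(\pi_i-\hat\pi_i)z_i.\tag{6}$$
The working and true norms agree up to constant factors. Hence $\|\hat f\|_X\le C$ and $|w_{ai}^T\Delta_{ai}|\le C|\hat f|_{X_i}|\Delta|_{X_i}$. The first two terms in (6) have conditional mean zero, so Hölder's inequality proves (i).

For (ii), multiply (6) by $\sqrt N$. The third term is $o_p(1)$ by (i). The second has conditional variance at most $C\|\hat f\|_{4,X}^2\|\Delta\|_{4,X}^2=o_p(1)$. The first has conditional variance
$$\sigma_N^2=N^{-1}\sum_{i,a}\pi_{ai}w_{ai}^T\Sigma_{ai}w_{ai}.$$
This is within constant factors of the squared working norm of $\hat f$. By the last expression in (1), that is in turn within constant factors of $V(X)$.

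Lyapunov's theorem now applies conditionally on $X$, since $\|\hat f\|_{4,X}=O_p(1)$. Chebyshev's inequality gives $N^{-1}\sum_i(w_{A_ii}^Te_i)^2-\sigma_N^2=o_p(1)$, and the contribution of $\Delta$ to $\hat\sigma^2$ is $o_p(1)$. This proves (ii). Under (iii), both sets of comparison factors tend to one. ∎

### A.2 Proof of Theorem 2 (Finite-Sample Bound)

Averaging $T$ over permutations of the clusters preserves unbiasedness and does not increase variance, so take $T$ symmetric.

*Step 1: Conditional unbiasedness.* We use the classical completeness argument of Halmos (1946). Fix $Q$ and let $h(X)=E_Q(T\mid X)-\theta_N$. By unbiasedness and homogeneity, $\int h\prod_ig(x_i)\,dG^N=0$ for all bounded $g\ge0$. Take $g=\sum_ls_l1_{E_l}$ and extract the coefficient of $s_1\cdots s_N$. As $h$ is symmetric, its integral over every rectangle vanishes. Thus $h=0$ almost surely.

*Step 2: Conditional variance.* Given $X$, let $\Lambda_s$ be the likelihood ratio of $Q^0+sf$ to $Q^0$. Then
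$$E(\Lambda_s^2\mid X)=\prod_i\sum_a\pi_{ai}\exp(s^2f_{ai}^T\Sigma_{ai}^{-1}f_{ai})=1+Ns^2\|f\|_X^2+o(s^2).$$
Step 1 gives $\operatorname{Cov}(T,\Lambda_s\mid X)=s\langle\mu,f\rangle_X$, simultaneously for rational $s$ and a countable dense set of $f$. Apply Cauchy–Schwarz, let $s\to0$ and take the supremum over $f$. This gives $N\operatorname{Var}(T\mid X)\ge V(X)$. Also $N\operatorname{Var}E(T\mid X)=\operatorname{Var}\tau$, which proves the bound.

Estimator (2) is conditionally unbiased by Theorem 1(i). By (6), its conditional variance at $Q^0$ is $\|\hat f\|_X^2/N=V(X)/N$. ∎

### A.3 Proof of Theorem 3 (Local Minimax Risk)

**Upper bound.** Let $g$ minimize $\|\mu-g\|_X$ over $R\mathcal B$. Use (2) with $\hat Q=Q^0$ and $w_a=\Sigma_a^{-1}g_a$. Under $Q^0+f/\sqrt N$ and given $(W,X)$, the error $\sqrt N(\hat\theta-\theta_N)$ has mean $\langle g-\mu,f\rangle_X$. Its variance is at most
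$$\|g\|_X^2+\epsilon^{-2}N^{-2}\sum_i|g|_{X_i}^2|f|_{X_i}^2.\tag{7}$$

Optimality of $g$ and symmetry of $\mathcal B$ give, for all $h\in R\mathcal B$,
$$|\langle\mu-g,h\rangle_X|\le\langle\mu-g,g\rangle_X\le L^2/4 .$$
For $f\in r\mathcal B$ the bias is thus at most $rL^2/(4R)$. The same display gives $\|g\|_X^2\le2\langle\mu,g\rangle_X-\|g\|_X^2\le L^2$, and the middle expression has mean $V_N(R)$.

If $\|f\|_{4,W}\le r$, then $\max_i|f|_{X_i}^2\le r^2\sqrt M$, so the last term of (7) is $O(N^{-1/2})$. Taking $R$ large proves the second inequality in (3).

**Lower bound.** Put $\nu=\eta/(4r^2)$. Constants $C$ and $o(1)$ terms below are uniform over all models with the given $(\delta,r,\eta,\epsilon,L)$. Our prior will be symmetric in $W$, so we may take $X=(W_1,\dots,W_N)$.

*Step 1: A stable fit.* Let $\tilde f=\tilde f(X)$ be the unique minimizer over $r\mathcal B$ of
$$\Phi_X(f)=N^{-1}\sum_i|\mu-f|_{X_i}^2+\nu\|f\|_G^2 .$$
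Then $\|\mu-\tilde f\|_X\le L$ and
$$E\{\|\mu\|_X^2-\|\mu-\tilde f\|_X^2\}\ge V_N(r)-\eta/4.\tag{8}$$

We use the leave-one-out comparison of Bousquet and Elisseeff (2002). Let $\tilde f_{-i}$ minimize the objective $\Phi_{-i}$ with the $i$th summand deleted, and put $d_i=|\mu-\tilde f_{-i}|_{X_i}$. Since $\tilde f_{-i}$ is independent of $X_i$, we have $Ed_i^4\le(L+r)^4$.

By optimality on a convex set, $\Phi_{-i}(\tilde f)-\Phi_{-i}(\tilde f_{-i})$ is at least the quadratic part of $\Phi_{-i}$ evaluated at $\tilde f-\tilde f_{-i}$. Combining this with $\Phi_X(\tilde f)\le\Phi_X(\tilde f_{-i})$ gives
$$|\mu-\tilde f|_{X_i}^2+\sum_{l\ne i}|\tilde f-\tilde f_{-i}|_{X_l}^2+N\nu\|\tilde f-\tilde f_{-i}\|_G^2\le d_i^2 .$$
By exchangeability, for $i\ge2$,
$$E|\tilde f|_{X_1}^4\le C,\qquad E|\tilde f-\tilde f_{-i}|_{X_1}^2+E\|\tilde f-\tilde f_{-i}\|_G^2\le C/N.\tag{9}$$

*Step 2: The fit has nearly bounded degree.* Write $\tilde f=\sum_U\tilde f_U$ for the Hoeffding decomposition of this $\mathcal F$-valued statistic, where $U\subseteq\{1,\dots,N\}$. Put $a_U=E|\tilde f_U|_{X_1}^2$. Let $E_i$ integrate out $X_i$, and set
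$$g=E_1\tilde f=\sum_{U\not\ni1}\tilde f_U,\qquad h=\tilde f-g=\sum_{U\ni1}\tilde f_U .$$
Within either sum, distinct sets differ in an index other than 1. Their terms are therefore orthogonal for $E\langle\cdot,\cdot\rangle_{X_1}$. It follows that $\sum_Ua_U=E|g|_{X_1}^2+E|h|_{X_1}^2\le C$. For $i\ge2$, it also follows that
$$\sum_{U\ni i}a_U=E|g-E_ig|_{X_1}^2+E|h-E_ih|_{X_1}^2 .$$

Since $g$ is independent of $X_1$, Jensen's inequality bounds the first term by $E\|\tilde f-\tilde f_{-i}\|_G^2$. The second is at most twice the first plus $2E|\tilde f-\tilde f_{-i}|_{X_1}^2$. Summing over $i$ and using (9),
$$\sum_U(1+|U|)\,a_U\le C.\tag{10}$$

*Step 3: Inverting the resampling.* For a symmetric statistic $F$, define $KF(X)=E\{F(W_I)\mid X\}$, where $I$ is an independent uniform $N$-subset of $\{1,\dots,M\}$. The operator $K$ is an average of the operators $E(\cdot\mid X_S)$ over $S=I\cap\{1,\dots,N\}$. It multiplies a Hoeffding component of degree $m$ by
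$$\rho_m=\prod_{l=0}^{m-1}\frac{N-l}{M-l}\in[0,1].$$
For $m\le N/2$ we have $\rho_m\ge(\delta/2)^m$.

Following the iterated bootstrap of Hall and Martin (1988), define
$$F=\sum_{j=0}^{J-1}(\mathrm{Id}-K)^j\tilde f,\qquad \varphi_W=\binom MN^{-1}\sum_{|I|=N}F(W_I).$$
Then $\varphi_W$ is a symmetric function of the population, and
$$\bar f:=E(\varphi_W\mid X)=KF=\tilde f-(\mathrm{Id}-K)^J\tilde f .$$
By the orthogonality in Step 2 and (10), for any $m\le N/2$,
$$E\|\tilde f-\bar f\|_X^2\le2\sum_U(1-\rho_{|U|})^{2J}a_U\le C\big[\{1-(\delta/2)^m\}^{2J}+1/m\big].$$
Here $C$ does not depend on $m$ or $J$. Fix $m$ and then $J$ so large that (8) gives
$$E\{2\langle\mu,\bar f\rangle_X-\|\bar f\|_X^2\}\ge V_N(r)-\eta/2.\tag{11}$$
From now on constants may depend on $J$.

For $I\subseteq\{1,\dots,M\}$ with $|I|\le N$, let $g_I$ be the mean of $\tilde f$ when $W_I$ is completed to size $N$ by fresh draws from $G$. Expanding the powers of $K$ shows that
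$$\varphi_W=\sum_Ib_Ig_I,\qquad\sum_I|b_I|\le2^J,\tag{12}$$
with deterministic coefficients. In particular $\varphi_W\in2^Jr\mathcal B$. Also $E|g_I|_{W_l}^4\le C$ for every $l$, by (9) and Jensen's inequality if $l\in I$, and by independence otherwise. Hence
$$E\|\varphi_W\|_{4,W}^4+E\|\varphi_W\|_{4,X}^4\le C.\tag{13}$$

*Step 4: The remainder is small in every direction.* Regard the values of $\varphi_W$ at $X_1,\dots,X_N$ as a vector with norm $\|\cdot\|_X$. Let $\Gamma$ be its covariance operator given $X$. We claim that its operator norm satisfies
$$E\|\Gamma\|\le CN^{-1/4}.\tag{14}$$

For $S\subseteq\{1,\dots,N\}$, let $X^S$ retain $X_S$ and replace the other entries by fresh draws. Let $\Gamma_S$ be the covariance, given $X$, of the values of $\tilde f(X^S)$ at $X_1,\dots,X_N$. Each $g_I$ is a conditional mean of such a fit, with $S=I\cap\{1,\dots,N\}$. By (12), Jensen's inequality and Minkowski's inequality, $E\|\Gamma\|\le4^J\max_SE\|\Gamma_S\|$.

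Fix $S$ and condition on $X_S$. Put
$$\|f\|_*^2=N^{-1}\sum_{i\in S}|f|_{X_i}^2+\nu\|f\|_G^2 .$$
Let $\ell$ be any linear functional with $|\ell(f)|\le\|f\|_*$, and define
$$q(s)=\min_{f\in r\mathcal B}\{\Phi_{X^S}(f)+s\ell(f)\}.$$
On $r\mathcal B$ we have $\Phi_{X^S}(f)\ge q(0)+\|f-\tilde f(X^S)\|_*^2$. Therefore, for $s>0$,
$$\Big|\ell\{\tilde f(X^S)\}-\frac{q(s)-q(0)}s\Big|\le\frac s4 .$$

Deleting the summand of a fresh draw $x$ lowers $q(s)$ by an amount between 0 and $|\mu-f'|_x^2/N$. Here $f'\in r\mathcal B$ is the minimizer without that summand, and it is independent of $x$. The Efron–Stein inequality gives $\operatorname{Var}\{q(s)\mid X_S\}\le(L+r)^4/N$ for every $s$. Taking $s=N^{-1/4}$ yields
$$\operatorname{Var}[\ell\{\tilde f(X^S)\}\mid X_S]\le CN^{-1/2}.\tag{15}$$
This bounds the norm of the diagonal block of $\Gamma_S$ indexed by $S$.

For the other diagonal block, let $\xi,\xi'$ be conditionally independent copies of $\tilde f(X^S)-E\{\tilde f(X^S)\mid X_S\}$. The points $X_i$ with $i\notin S$ are independent of $(\xi,\xi')$. The expected squared Frobenius norm of the block is thus
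$$E\Big(N^{-1}\sum_{i\notin S}\langle\xi,\xi'\rangle_{X_i}\Big)^2\le E\langle\xi,\xi'\rangle_G^2+\frac{(2r)^4}N\le CN^{-1/2}.$$
The last step applies (15), given $\xi'$, to $\ell=\sqrt\nu\,\langle\cdot,\xi'\rangle_G/(2r)$. The norm of a positive semidefinite matrix is at most the sum of the norms of its two diagonal blocks. This proves (14).

*Step 5: Reduction to a Gaussian shift.* Choose $t_0$ with $10/t_0^2\le\eta/4$. Draw $t$ independently from the cosine-squared prior on $[-t_0,t_0]$, and set $Q=Q^0+t\varphi_W/\sqrt N$. Given $(W,A,t)$, the stacked residuals $\Sigma_{A_ii}^{-1/2}(Y_i-Q^0_{A_ii})$ have law $\mathcal N(tv,I)$, where
$$v=N^{-1/2}\big(\Sigma_{A_ii}^{-1/2}\varphi_{W,A_i}(X_i)\big)_{i\le N}.$$

Let $\bar v$ and $\Gamma_v$ be the mean and covariance of $v$ given $(X,A)$. Treatment is independent of $W$ given $X$, so
$$E(|\bar v|^2\mid X)=\|\bar f\|_X^2,\qquad\|\Gamma_v\|\le\|\Gamma\|/\epsilon,\qquad E\operatorname{tr}\Gamma_v\le C.$$

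Fix $(X,A,t)$ and $b>0$. Put $u=t(v-\bar v)$ and $u_b=u1\{|u|\le b\}$, and let primes denote independent copies. Replacing $u$ by $u_b$ changes the law of the data by at most $t_0^2\operatorname{tr}\Gamma_v/b^2$ in total variation. The chi-squared divergence of the resulting mixture from $\mathcal N(t\bar v,I)$ is
$$E\exp(u_b^Tu_b')-1\le e^{b^2}E|u^Tu'|\le e^{b^2}t_0^2(\|\Gamma_v\|\operatorname{tr}\Gamma_v)^{1/2}.$$
Let $N\to\infty$ using (14), and then let $b\to\infty$. The expected total variation distance between the law of the residuals given $(X,A,t)$ and $\mathcal N(t\bar v,I)$ is therefore $o(1)$.

*Step 6: Conclusion.* Consider any estimator, and let $\mathcal R$ be its risk in the definition of $\mathcal R_N(R)$. We may assume $\mathcal R\le L^2$. Subtract the value of $\theta_N$ under $Q^0$ and multiply by $\sqrt N$. The result $T$ estimates $t\langle\mu,\varphi_W\rangle_X$.

Put $\beta=\langle\mu,\bar f\rangle_X$. By (13) and (14), $E\beta^4\le C$ and the target differs from $t\beta$ by $o(1)$ in $L^2$. Let $T'$ be $T$ clipped to $[-t_0|\beta|,t_0|\beta|]$. Its squared error for $t\beta$ is no larger than that of $T$, and is at most $4t_0^2\beta^2$.

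Take $R\ge t_02^Jr$. On the event $\{t_0\|\varphi_W\|_{4,W}\le R\}$, every $t\varphi_W$ is allowed in the supremum defining $\mathcal R$. By (13), the complement has probability at most $C/R^4$. Cauchy–Schwarz then gives
$$E(T'-t\beta)^2\le\mathcal R+C/R^2+o(1).$$

By Step 5 and $E\beta^4\le C$, replacing the data by $\mathcal N(t\bar v,I)$ changes the left side by $o(1)$. Apply the van Trees inequality given $(X,A)$, followed by $\beta^2/y\ge2\beta-y$ and (11):
$$E(T'-t\beta)^2+o(1)\ge E\frac{\beta^2}{|\bar v|^2+\eta/4}\ge E\{2\beta-\|\bar f\|_X^2\}-\frac\eta4\ge V_N(r)-\frac{3\eta}4 .$$
Taking $R$ and then $N_0$ large proves (3).

*Step 7: Independent sampling.* Give the analyst further draws, with treatments and outcomes, until $N$ distinct population members have appeared. Reveal which draws are repeats. The distinct members, listed in random order, form a simple random sample $X$. The pattern of repeats is independent of $(W,X)$.

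The expected number of draws is at most $N/s$, where $s=1-N/M\ge1/2$. Each multiplicity thus has mean at most $1/s$. The largest is $O_p(\log N)$, by a binomial tail bound and a union bound.

Condition on the pattern in Step 5. Then $\|\Gamma_v\|=O_p(N^{-1/4}\log N)$, $E\operatorname{tr}\Gamma_v\le C$ and $E(|\bar v|^2\mid X)\le\|\bar f\|_X^2/s$. The original draws and $X$ give two sample means of $\langle\mu,\varphi_W\rangle_x$ from the same population. By (13), they differ by $o(1)$ in $L^2$. Step 6 now applies with $\beta^2/y\ge2s\beta-s^2y$, and gives $sV_N(r)-\eta$. ∎

### A.4 Proof of Corollary 4

We have $V_N(r)\ge V_N-L^2P(\|\hat f\|_{4,G}>r)$, so (3) and (4) give the lower bound.

For the upper bound, use the estimator in A.3 with $g=\hat f$ when $\|\hat f\|_{4,X}\le r$, and with $g=\mu$ otherwise. Both choices are conditionally unbiased. Since $\|f\|_{4,X}\le\delta^{-1/4}R_N$, (7) bounds the risk by
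$$V_N+L^2P(\|\hat f\|_{4,X}>r)+C(r^2+L^2)R_N^2/N.$$
Let $N\to\infty$ and then $r\to\infty$. ∎

### A.5 Proof of Theorem 5 (Proportional Regime)

The arms separate, so fix one and drop its subscript. Since $\mathcal F$ is invariant under linear changes of the covariates, take $\Psi=I$. Condition on the $Z_i$, and stack $c,D,\Xi$ over individuals. Rotating within clusters makes the block-diagonal matrix $\Omega$ equal to $\operatorname{diag}(\omega_l)$. The rotation preserves the law of $\Xi$ and the boundedness of entries.

Suppose $\kappa<1$. By (1), the arm contributes to $V(X)$ the amount
$$N^{-1}\Big\{c^T\Omega c-\min_\alpha(\Omega c-D\alpha)^TP(\Omega c-D\alpha)\Big\},\tag{16}$$
where $P=\Omega^{-1}-\Omega^{-1}\Xi S^{-1}\Xi^T\Omega^{-1}$ and $S=\Xi^T\Omega^{-1}\Xi$. The approximation of such random projections by a ridge inverse is known (Dereziński et al., 2020). We prove the form needed here.

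*Step 1: Off-diagonal terms.* The law of $P$ is invariant under conjugation by independent random signs, and $\|P\|\le C$. For a fixed vector $y$ with bounded entries, averaging over these signs gives
$$E\Big(\sum_{l\ne l'}P_{ll'}y_ly_{l'}\Big)^2\le CN,\qquad \max_lE(Py)_l^4\le C.\tag{17}$$

*Step 2: Diagonal terms.* Let $\xi_l^T$ be row $l$ of $\Xi$, and let $S_{-l}$ omit that row. The Sherman–Morrison formula gives
$$P_{ll}=(\omega_l+\xi_l^TS_{-l}^{-1}\xi_l)^{-1}.$$
By Fact 3, $\max_l\|S_{-l}^{-1}\|\le C/N$ with probability tending to one. Concentration of Gaussian quadratic forms, a union bound and eigenvalue interlacing then give
$$\max_l|\xi_l^TS_{-l}^{-1}\xi_l-\lambda_N|=o_p(1),\qquad\lambda_N=\operatorname{tr}S^{-1}.$$
The identity $\sum_l(1-\omega_lP_{ll})=p$ becomes $N^{-1}\sum_l\lambda_N/(\omega_l+\lambda_N)=\kappa En+o_p(1)$. The law of large numbers and strict monotonicity show that $\lambda_N\to\lambda$ in probability.

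*Step 3: The limit.* Apply Steps 1 and 2, with polarization, to $\Omega c$ and the columns of $D$. Returning to single-cluster notation, (16) converges in probability to
$$E\,c^T\Omega c-\min_\alpha E(\Omega c-D\alpha)^T(\Omega+\lambda I)^{-1}(\Omega c-D\alpha).$$
This is the Lagrange dual of the corresponding term in (5). Since $0\le V(X)\le L^2$, expectations converge too.

*Step 4: Condition (4).* The limiting quadratic in $\alpha$ is strictly convex, so $\hat\alpha=O_p(1)$. Fact 3 then gives $|\hat\gamma|=O_p(1)$, and hence $\|\hat f\|_{4,G}=O_p(1)$. Up to sign, the stacked residual $\mu-\hat f$ is $\Omega P(\Omega c-D\hat\alpha)$. By (17), $\|\hat f\|_{4,X}=O_p(1)$.

If $\kappa>1$, Fact 3 shows that, with probability tending to one, $\Xi\gamma=\mu$ has a solution of bounded norm. Then $V(X)=\|\mu\|_X^2$, and (4) holds. ∎
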